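# The Sample Cost of Transferring Simplicial Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simplicial vector autoregressive (VAR) model fitted on one complex can be evaluated on any other. We determine how much training data this transfer needs in the worst case. We consider well-specified, contractive Gaussian models with filters of degree $n$, on unweighted complexes whose Hodge eigenvalues are at most an integer $\Lambda\ge5$. The training complex has at least $M>n$ distinct frequencies in $(0,\Lambda)$ of each type (gradient, curl) that the target needs. The lag order, the accuracy and $\Lambda$ are fixed. First, we show that least squares transfers to every such target, however dissimilar, from $O(n^2+n^5\rho^{2n}\Lambda^{81n^2/(M-n)}/M)$ samples, where $\rho>1$ solves $\rho+1/\rho=\Lambda-2$. Second, we show that any estimator needs $\Omega(\rho^{2n}/M)$ samples to transfer from a path to a star, so the base $\rho$ is optimal. Third, for $\Lambda\ge17$ and large $n$, we construct a planar complex of bounded degree on which the model is identifiable, but for which transfer across the deletion of one triangle needs $2^{\Omega(n^2)}$ samples. For $\Lambda\ge17$ and $\log M=o(n)$, the worst-case sample complexity is therefore $\exp\Theta(n+n^2/(M-n))$, whereas retraining needs polynomially many samples.**

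***Index Terms*—Simplicial vector autoregressive model, Hodge Laplacians, transferability, minimax lower bounds, Remez inequality.**

## I. Introduction

Water, power and transportation networks change while they are being monitored, and a newly built network has no history to learn from. Both situations call for forecasting models that can be trained on one topology and used on another. Graph VAR models [2] allow this because their coefficients belong to polynomial filters and not to particular nodes. Krishnan, Money, Beferull-Lozano, and Isufi [1] extended the approach to vertex, edge, and triangle signals by means of simplicial convolutions [3]. They put forward transfer without retraining, to nearby and to arbitrary complexes, as a main advantage of their simplicial VAR (S-VAR) and simplicial complex VAR (SC-VAR) models. They do not quantify the data that such a transfer needs.

The established theory of transferability compares the outputs of a *given* filter on two *similar* graphs [4], [5], [6]. A learned filter raises a further difficulty. The data reveal its response only at the training frequencies, and the response at the target frequencies must be extrapolated. Tahmasebi and Weber [7] recently obtained minimax rates for generalization across graph sizes, under the assumption that transfer preserves the norm of the estimation error. Here, the amplification of that error is the quantity to be determined. Kalavasis, Zadik, and Zampetakis [8] bound the amplification for polynomials under continuous distributions, which excludes the spectrum of a finite complex.

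Extrapolation from finite sets is well understood for equispaced points [9], [10], [11]. For general finite sets, the available bound depends on how well the points are spread [12], and the spectrum of a complex can be highly clustered. Closest to our upper bound is Andrievskii's Remez-type inequality [13], which controls a polynomial through the logarithmic capacity of a set on which it is small. A finite set has capacity zero, so that inequality does not apply directly.

This paper gives upper and lower bounds on the sample complexity of transfer that match in the order of their exponent. Under the assumptions of Section II-C, our contributions are as follows:

1) We prove a transfer guarantee for least squares that needs no similarity between the two complexes and no separation between frequencies. It rests on an extrapolation inequality for complete sets of conjugate algebraic integers.
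2) We prove that no estimator improves the exponential rate $\rho^{2n}$ of this guarantee. When the training complex has many frequencies, a path is the worst training complex up to a polynomial factor.
3) We show that the remaining term $n^2/(M-n)$ in the exponent is also necessary up to a constant factor. It is attained by two planar complexes that differ in one triangle.

Section II formulates the problem. Section III presents the guarantee, Section IV presents the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Simplicial VAR Models Across Complexes

### A. Simplicial Complexes and Frequencies

Let $\mathcal X$ be a finite simplicial complex of order at most two, with incidence matrices $\mathbf B_1,\mathbf B_2$ satisfying $\mathbf B_1\mathbf B_2=\mathbf 0$. Its Hodge Laplacians are

$$\mathbf L_0=\mathbf B_1\mathbf B_1^\top,\qquad \mathbf L_1=\mathbf L_{1,d}+\mathbf L_{1,u}=\mathbf B_1^\top\mathbf B_1+\mathbf B_2\mathbf B_2^\top,\qquad \mathbf L_2=\mathbf B_2^\top\mathbf B_2 .$$

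The *gradient frequencies* are the distinct positive eigenvalues of $\mathbf L_0$, and the *curl frequencies* are those of $\mathbf L_2$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### B. SC-VAR Models of Degree $n$

Let $\mathbf x_t$ stack the vertex, edge, and triangle signals. An SC-VAR model with $P$ lags and degree $n\ge1$ is

$$\mathbf x_t=\sum_{p=1}^P\mathbf H_p(\mathcal X)\mathbf x_{t-p}+\boldsymbol\xi_t,\qquad \boldsymbol\xi_t\ \text{i.i.d. }\mathcal N(\mathbf 0,\mathbf I),$$

$$\mathbf H_p(\mathcal X)=\begin{pmatrix}a_1(\mathbf L_0)&b_1(\mathbf L_0)\mathbf B_1&\mathbf 0\\ \mathbf B_1^\top b_2(\mathbf L_0)&a_2(\mathbf L_{1,d})+a_3(\mathbf L_{1,u})-a_3(0)\mathbf I&\mathbf B_2b_3(\mathbf L_2)\\ \mathbf 0&b_4(\mathbf L_2)\mathbf B_2^\top&a_4(\mathbf L_2)\end{pmatrix}.\tag{1}$$

The $a_i,b_i$ are real polynomials of degree at most $n$, with $a_2(0)=a_3(0)$. They depend on $p$ but not on the complex. We set $\mathbf H=[\mathbf H_1,\dots,\mathbf H_P]$.

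The convolve-transform-convolve blocks of [1] reduce to this form, because $\mathbf B_1\mathbf L_{1,d}=\mathbf L_0\mathbf B_1$, $\mathbf L_{1,u}\mathbf B_2=\mathbf B_2\mathbf L_2$, and $\mathbf B_1\mathbf B_2=\mathbf 0$. Our lower bounds use only $a_1$ or $a_4$ at the first lag. Hence Theorems 1–3 all apply to the S-VAR model of filter order $L$ with $n=L-1$. For the SC-VAR model of filter order $L$ in [1], the lower bounds apply with $n=L-1$ and the upper bound with $n=2L-2$.

### C. The Transfer Problem

We observe $\mathbf x_1,\dots,\mathbf x_T$ from the stationary process on a *source* $\mathcal X$, and wish to estimate the same model on a *target* $\mathcal Y$. Both complexes are known. We use the following assumptions:

- ***A1***. Bounded frequencies: all Hodge eigenvalues of $\mathcal X$ and $\mathcal Y$ are at most an integer $\Lambda\ge5$.
- ***A2***. Identifiability: $\mathcal X$ has at least $M>n$ gradient frequencies in $(0,\Lambda)$. If $\mathcal Y$ contains a triangle, $\mathcal X$ also has at least $M$ curl frequencies in $(0,\Lambda)$.
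- ***A3***. Contraction: $\sum_p\|\mathbf H_p\|\le1/2$ on both $\mathcal X$ and $\mathcal Y$.

***A1*** holds for complexes of bounded vertex degree, whatever their size. The condition $M>n$ in ***A2*** cannot be weakened. Indeed, on a path with at most $n$ edges, $b_1$ can vanish at every gradient frequency without vanishing at $\Lambda$. ***A3*** ensures that the lower bounds are not caused by instability.

**Definition 1 (Transfer sample complexity):** For $0<\varepsilon\le1/100$, let $T(\mathcal X,\mathcal Y)$ be the least $T$ for which some estimator achieves

$$\|\widehat{\mathbf H}(\mathcal Y)-\mathbf H(\mathcal Y)\|^2\le\varepsilon\tag{2}$$

with probability at least $3/4$, for every model (1) satisfying ***A3***. Let $T^\star(n,M)$ be its supremum over all pairs satisfying ***A1*** and ***A2***.

The loss (2) has a direct meaning for forecasting. Under ***A3***, the spectral density of the process lies between $\frac49\mathbf I$ and $4\mathbf I$. The excess one-step mean squared error on $\mathcal Y$ is thus at most $4$ times the loss at each simplex, and at least $\frac49$ times the loss in total.

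Throughout, we write

$$\rho=\rho_\Lambda:=\tfrac12\Big(\Lambda-2+\sqrt{\Lambda(\Lambda-4)}\Big),\qquad\text{so that}\quad\rho+\rho^{-1}=\Lambda-2 .$$

## III. Transfer Guarantee

### A. Extrapolation From Simplicial Frequencies

A polynomial that is small at $M$ arbitrary points can be arbitrarily large elsewhere. Simplicial frequencies, however, are the roots of a monic integer polynomial, and its discriminant prevents them from clustering too much. This use of the discriminant goes back to Fekete [14].

**Proposition 1 (Extrapolation):** Let $\Lambda\ge5$ be an integer. Let $\chi$ be a monic integer polynomial of degree $M>n$ with distinct roots $\lambda_1,\dots,\lambda_M\in(0,\Lambda)$. Let $F(\lambda)$ be $a(\lambda)$ or $\sqrt\lambda\,a(\lambda)$, where $a$ is a real polynomial of degree at most $n$. Then

$$\max_{[0,\Lambda]}F^2\le\frac{K_{n,M}}{M}\sum_{j=1}^MF(\lambda_j)^2,\qquad K_{n,M}:=n^4\rho^{2n}\Lambda^{20+81n^2/(M-n)}.\tag{3}$$

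*Proof:* See Appendix A. □

The factor $\rho^{2n}$ is the squared growth of a Chebyshev polynomial from $[0,4]$, an interval of capacity one, to the point $\Lambda$. In this sense, (3) is a finite counterpart of [13]. The last factor is the price of having finitely many points.

### B. Sample Complexity of Least Squares

We use the batch estimator of [1] without regularization, i.e., any model (1) that minimizes the sum of squared one-step errors on $\mathcal X$.

**Theorem 1:** There is an absolute constant $C$ such that, under ***A1***–***A3***, least squares achieves (2) with probability at least $3/4$ whenever

$$T\ge C\Big(n^2P^4+\frac{nP\,K_{n,M}}{M\varepsilon}\Big).\tag{4}$$

The same event of probability at least $3/4$ serves all admissible targets.

*Proof:* See Appendix B. □

The bound depends neither on the size of the target nor on its resemblance to the source. The proof also shows that $O(n^2P^4+nP/\varepsilon)$ samples suffice when the model is trained directly on $\mathcal Y$. We next show that the gap between these two costs is unavoidable.

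## IV. Lower Bounds

### A. Transfer to a Different Complex

**Theorem 2:** Let $M>n\ge1$. The following pairs satisfy ***A1*** and ***A2***.

(a) For $\Lambda\ge5$, let $\mathcal X$ be the path with $M$ edges and $\mathcal Y$ the star with $\Lambda$ vertices. Then
$$T(\mathcal X,\mathcal Y)\ge\frac{\rho_\Lambda^{2n}}{48(M+1)\varepsilon}.$$

(b) For $\Lambda\ge9$, let $\mathcal X$ be a strip of $M$ triangles with a path of $M$ edges attached at an end vertex. Let $\mathcal Y$ consist of all edges and triangles on $\Lambda$ vertices. Then
$$T(\mathcal X,\mathcal Y)\ge\frac{\rho_{\Lambda-1}^{2n}}{48M\varepsilon}.$$

Both bounds hold even if the model is known to be contractive on every complex satisfying ***A1***.

*Proof:* See Appendix C. □

These bounds matter at practical filter orders. Take $L=8$, as in two of the experiments in [1], and $\varepsilon=1/100$. Transfer from a path with $100$ edges to a star with $10$ vertices then needs more than $7\times10^{10}$ samples.

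### B. Transfer Across One Triangle

One might expect a nearby target to be an easy one. Close to the identifiability threshold, a single deletion already attains the worst possible order of the exponent.

**Theorem 3:** There is an absolute constant $c>0$ with the following property. Let $\Lambda\ge17$ and $1\le M-n\le cn$. Then some pair $(\mathcal X,\mathcal Y)$ satisfies ***A1***, ***A2***, and

$$T(\mathcal X,\mathcal Y)\ge\frac{2^{cn^2/(M-n)}}{12\,\varepsilon}.\tag{5}$$

The source is a triangulated polygon with at most $4M$ triangles and an attached path, and its vertex degrees are at most $8$. The target is obtained by deleting one triangle and keeping all edges.

*Proof:* See Appendix D. □

The polygon has more than $M-n$ curl frequencies that are distinct from, but extremely close to, other curl frequencies. Its mirror symmetry is borrowed from Wilkinson's matrices with close eigenvalues [15]. Raising an exponentially small quantity to a high power is the mechanism behind Mignotte's polynomials [16], which Abrams et al. [17] realized with nonsymmetric integer matrices. Our application needs many close pairs in one Hodge Laplacian, together with control of the number of frequencies.

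### C. Worst-Case Sample Complexity

**Corollary 1:** Fix $P$, $\Lambda$, and $\varepsilon$. The implied constants below depend only on these three.

(i) If $n\ge2$ and $n^2\le M\le\rho^{2n}$, then $T^\star(n,M)=\Omega(\rho^{2n}/M)$ and $T^\star(n,M)=O(n^5\rho^{2n}/M)$.

(ii) If $n\to\infty$, $M/n\to\infty$, and $\log M=o(n)$, then $\frac1n\log T^\star(n,M)\to2\log\rho$.

(iii) If $\Lambda\ge17$, $n\to\infty$, $M>n$, and $\log M=o(n)$, then
$$\log T^\star(n,M)=\Theta\Big(n+\frac{n^2}{M-n}\Big).$$

*Proof:* Theorem 1 gives the upper bounds. Theorem 2(a) gives the lower bounds in (i) and (ii), and in (iii) when $M-n>cn$. Theorem 3 covers the remaining case. □

Thus the cost is $2^{\Theta(n^2)}$ when the model is barely identifiable, and falls to $\rho^{2n+o(n)}$ once the source has many more frequencies than the filter has coefficients.

The results have three limitations. The exact base $\rho_\Lambda$ is attained by a pair without triangles; for targets with triangles and $\Lambda\ge9$, we only locate the base between $\rho_{\Lambda-1}$ and $\rho_\Lambda$. The constant $c$ that we obtain is very small, so Theorem 3 is an asymptotic statement. Finally, Theorem 1 does not extend to weighted complexes. If all weights of the path in Theorem 2(a) tend to zero, its frequencies collapse to zero, and the same proof gives an unbounded cost.

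## V. Conclusion

We studied the data needed to use a simplicial VAR model on a complex other than the one it was trained on. For unweighted complexes with bounded frequencies and an identifiable source, the integrality of the Hodge Laplacians yields a guarantee for every target. The guarantee is exponential in the filter degree, and no estimator improves the order of its exponent in the regimes of Corollary 1. Better worst-case guarantees therefore need further assumptions on the filters or on the pair of complexes. Assuming that the two differ in only one triangle is not enough.

## Appendix A

**Proof of Proposition 1.** Set $k=2n+1$, $m=2M$, $r=m-k\ge M-n$, and $\gamma=4/\Lambda$.

*Passing to the unit circle.* Substitute $\lambda=\Lambda\cos^2(\theta/2)$. Then $a(\lambda)$ is a trigonometric polynomial of degree at most $n$, and $\sqrt\lambda=\frac{\sqrt\Lambda}{2}|1+e^{i\theta}|$. Hence $|F(\lambda)|=|Q(e^{i\theta})|$ for all real $\theta$, for some polynomial $Q$ of degree at most $k$.

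Let $\theta_j\in(0,\pi)$ correspond to $\lambda_j$, and put $w_j=e^{i\theta_j}$. Let $\mu$ be the uniform probability measure on the $m$ points of $W=\{w_j,\bar w_j\}$. Then $\|Q\|_\mu^2=\frac1M\sum_jF(\lambda_j)^2$.

For a finite set, let $V(\cdot)$ denote the product of the distances over its unordered pairs. We have

$$|w_i-w_j|\,|w_i-\bar w_j|=\gamma|\lambda_i-\lambda_j|,\qquad|w_j-\bar w_j|=\gamma\sqrt{\lambda_j(\Lambda-\lambda_j)} .$$

The discriminant of $\chi$ and the product $\chi(0)\chi(\Lambda)$ are nonzero integers. Therefore

$$V(W)=\gamma^{M^2}\,|\operatorname{disc}\chi|\,|\chi(0)\chi(\Lambda)|^{1/2}\ge\gamma^{m^2/4}.\tag{6}$$

Let $\Phi_0,\dots,\Phi_{m-1}$ be the monic orthogonal polynomials of $\mu$, and let $e_j=\|\Phi_j\|_\mu^2>0$.

*Bounding $e_k$ from below.* Put $u=4ke_k$ and $W'=\{w\in W:|\Phi_k(w)|^2\le u\}$. Let $m'=|W'|$ and $s=m-m'$. Markov's inequality gives $s\le m/(4k)$. If $s\ge1$, then $m\ge4k$ and so $r\ge3m/4$. In all cases, therefore, $s\le r/(3k)$.

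Passing from $W$ to $W'$ removes at most $sm$ distances, each at most $2$. Hence $V(W')\ge2^{-sm}V(W)$.

In the Vandermonde determinant of $W'$, replace $w^t$ by the monic polynomial $w^{t\bmod k}\,\Phi_k(w)^{\lfloor t/k\rfloor}$ of the same degree. This leaves the determinant unchanged, and Hadamard's inequality gives

$$V(W')^2\le m^mu^J,\qquad J=\sum_{t=0}^{m'-1}\Big\lfloor\frac tk\Big\rfloor\ge\frac{m'(m'-k)}{2k}\ge\frac{mr}{2(k+1)} .$$

The first bound on $J$ uses $\sum_{t<m'}(t\bmod k)\le m'(k-1)/2$. The second uses $(1-\frac1{4k})(1-\frac1{3k})\ge\frac k{k+1}$ for $k\ge3$. Combining these estimates with (6),

$$\log\frac1u\le(k+1)\frac mr\log\frac1\gamma+\frac{2(k+1)s}{r}\log4+\frac{2(k+1)\log m}{r}.$$

We bound the three terms in turn. First, $(k+1)m/r\le k+1+2k^2/r$. The second term is at most $2$. Since $\log m\le\log k+r/k$, the third is at most $2k^2/r+3$. As $\log\Lambda\ge\max\{1,\log(1/\gamma)\}$, we obtain

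$$\log\frac1{e_k}\le k\log\frac1\gamma+E,\qquad E:=\log(4k)+\Big(6+\frac{4k^2}r\Big)\log\Lambda.\tag{7}$$

*Bounding $Q$ on the circle.* We use the Szegő recursion [18, Sec. 1.5]. For $j\le m-2$, there is $\alpha_j$ with $|\alpha_j|<1$ such that

$$\Phi_{j+1}(w)=w\Phi_j(w)-\bar\alpha_j\Phi_j^*(w),\qquad e_{j+1}=(1-|\alpha_j|^2)e_j,$$

where $|\Phi_j^*|=|\Phi_j|$ on the unit circle. Write $|\alpha_j|=\tanh t_j$. For $|w|=1$ and $j\le k$,

$$\frac{|\Phi_j(w)|^2}{e_j}\le\prod_{i<k}\frac{1+|\alpha_i|}{1-|\alpha_i|}=\exp\Big(2\sum_{i<k}t_i\Big),\qquad\log\frac1{e_k}=\sum_{i<k}2\log\cosh t_i.\tag{8}$$

Define $t_*>0$ by $\cosh^2t_*=1/\gamma$. Then $e^{2t_*}=\rho$ and $\tanh t_*=\sqrt{1-\gamma}\ge1/\sqrt5$. By convexity,

$$2\log\cosh t\ge\log(1/\gamma)+2(t-t_*)\tanh t_* .$$

Summing this over $t=t_i$ and using (7) and (8) gives $2\sum_{i<k}t_i\le2kt_*+\sqrt5E$.

Now expand $Q$ in the basis $\Phi_0,\dots,\Phi_k$. The Cauchy–Schwarz inequality and (8) give

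$$|Q(w)|^2\le(k+1)\rho^ke^{\sqrt5E}\|Q\|_\mu^2\qquad(|w|=1).$$

Finally, $(k+1)(4k)^{\sqrt5}\le\Lambda^5n^4$, $\rho\le\Lambda$, and $k^2/r\le9n^2/(M-n)$. This yields (3). □

## Appendix B

**Proof of Theorem 1.**

*Error on the source.* This step is a standard least-squares analysis. Let $\mathbf y_t$ stack $\mathbf x_{t-1},\dots,\mathbf x_{t-P}$, and let $T'=T-P$. All sums over $t$ run from $P+1$ to $T$. The matrices $\mathbf H(\mathcal X)$ form a linear space of dimension $d\le8(n+1)P$. Let $\mathbf U_1,\dots,\mathbf U_d$ be a Frobenius-orthonormal basis of it, and define

$$G_{ij}=\frac1{T'}\sum_t\mathbf y_t^\top\mathbf U_i^\top\mathbf U_j\mathbf y_t,\qquad s_i=\frac1{T'}\sum_t\boldsymbol\xi_t^\top\mathbf U_i\mathbf y_t .$$

When $\mathbf G$ is invertible, the error $\boldsymbol\Delta=\widehat{\mathbf H}-\mathbf H$ on $\mathcal X$ has coordinates $\mathbf G^{-1}\mathbf s$.

By ***A3***, the covariance of any stack of distinct samples lies between $\frac49\mathbf I$ and $4\mathbf I$. Hence $\mathbb E\mathbf G\succeq\frac49\mathbf I$. Moreover, the stack of all the $\mathbf y_t$ has covariance at most $4P\,\mathbf I$, since it repeats each sample at most $P$ times.

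A centered Gaussian vector with covariance $\boldsymbol\Sigma$ gives a quadratic form with symmetric matrix $\mathbf K$ a variance of at most $2\|\boldsymbol\Sigma\|^2\|\mathbf K\|_F^2$. Thus $\operatorname{Var}G_{ij}\le32P^2/T'$. The terms of $s_i$ are martingale differences, so $\mathbb Es_i^2\le4/T'$.

Suppose $T'\ge5184\,d^2P^2$. By Markov's inequality, each of the events $\|\mathbf G-\mathbb E\mathbf G\|_F\le2/9$ and $\|\mathbf s\|_2^2\le32d/T'$ has probability at least $7/8$. On their intersection,

$$\|\boldsymbol\Delta(\mathcal X)\|_F^2\le648\,d/T'.\tag{9}$$

*Error on the target.* Each $\boldsymbol\Delta_p$ has the form (1). On any complex, the singular vectors of $\mathbf B_1$ and $\mathbf B_2$ reduce it to a block diagonal matrix. Its blocks are

$$\begin{pmatrix}a_1(\lambda)&\sqrt\lambda\,b_1(\lambda)\\ \sqrt\lambda\,b_2(\lambda)&a_2(\lambda)\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a_3(\lambda)&\sqrt\lambda\,b_3(\lambda)\\ \sqrt\lambda\,b_4(\lambda)&a_4(\lambda)\end{pmatrix}$$

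at the gradient and curl frequencies respectively, together with the scalars $a_1(0)$, $a_2(0)$, $a_4(0)$ on the kernels of $\mathbf L_0$, $\mathbf L_1$, $\mathbf L_2$.

Consequently, $\|\boldsymbol\Delta_p(\mathcal Y)\|^2$ is at most the sum of $\max_{[0,\Lambda]}F^2$ over the eight entries $F$ of the two blocks. Only the first block is needed if $\mathcal Y$ has no triangle.

The minimal polynomial of $\mathbf L_0(\mathcal X)$ is monic, has integer coefficients, and has simple roots. These properties persist after removing any roots at $0$ and $\Lambda$. The same holds for $\mathbf L_2(\mathcal X)$. By ***A2***, Proposition 1 applies to every entry needed, and $K_{n,M}/M$ decreases with $M$. Therefore

$$\|\boldsymbol\Delta(\mathcal Y)\|^2\le\sum_p\|\boldsymbol\Delta_p(\mathcal Y)\|^2\le\frac{K_{n,M}}M\|\boldsymbol\Delta(\mathcal X)\|_F^2 .$$

Together with (9), this proves the theorem. □

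## Appendix C

We use Le Cam's two-point method [19].

**Lemma 1:** Let $j\in\{0,2\}$. Let $q$ be a polynomial of degree at most $n$ with $\|q(\mathbf L_j(\mathcal X))\|\le\|q(\mathbf L_j(\mathcal Y))\|=1$. Then

$$T(\mathcal X,\mathcal Y)\ge\frac1{12\,\varepsilon\,\|q(\mathbf L_j(\mathcal X))\|_F^2}.$$

*Proof:* Compare the zero model with the model whose only nonzero block is $3\sqrt\varepsilon\,q(\mathbf L_j)$, at lag one. Both satisfy ***A3***, and their distance on $\mathcal Y$ exceeds $2\sqrt\varepsilon$. An estimator achieving (2) therefore distinguishes them with both error probabilities at most $1/4$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the data is at least $1/2$.

In an eigenbasis of $\mathbf L_j(\mathcal X)$, the second model consists of independent scalar AR(1) processes. They have coefficients $\beta=3\sqrt\varepsilon\,q(\lambda)$ and variances $v=(1-\beta^2)^{-1}\le4/3$. The divergence of each from white noise is

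$$\tfrac12(v-1-\log v)+\tfrac12(T-1)\beta^2v\le\tfrac23T\beta^2 .$$

Summing over the eigenbasis gives $1/2\le6T\varepsilon\|q(\mathbf L_j(\mathcal X))\|_F^2$. □

**Proof of Theorem 2.** Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$. It is bounded by one on $[-1,1]$, and $\mathrm{Ch}_n((\Lambda-2)/2)\ge\rho_\Lambda^n/2$.

(a) The path has eigenvalues $2-2\cos\frac{\pi i}{M+1}$ for $0\le i\le M$, and the star has largest eigenvalue $\Lambda$. Take

$$q(\lambda)=\mathrm{Ch}_n\big(\tfrac{\lambda-2}2\big)\big/\mathrm{Ch}_n\big(\tfrac{\Lambda-2}2\big).$$

Then $|q|\le1=q(\Lambda)$ on $[0,\Lambda]$, and $\|q(\mathbf L_0(\mathcal X))\|_F^2\le4(M+1)\rho_\Lambda^{-2n}$. Lemma 1 gives the bound.

(b) The strip has triangles $\{p_i,p_{i+1},p_{i+2}\}$ for $1\le i\le M$. Its curl frequencies are $3-2\cos\frac{\pi i}{M+1}$ for $1\le i\le M$.

A connected graph of diameter $D$ has at least $D+1$ distinct Laplacian eigenvalues, and likewise for the adjacency matrix [20]. The attached path thus guarantees $M$ gradient frequencies. They are at most twice the maximum degree, which gives the bound $8$.

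All frequencies of $\mathcal Y$ equal $\Lambda$. Take $q(\lambda)=\mathrm{Ch}_n(\frac{\lambda-3}2)/\mathrm{Ch}_n(\frac{\Lambda-3}2)$. Then $|q|\le1=q(\Lambda)$ on $[0,\Lambda]$, and $\|q(\mathbf L_2(\mathcal X))\|_F^2\le4M\rho_{\Lambda-1}^{-2n}$. Lemma 1 applies again.

In both cases $|q|\le1$ on $[0,\Lambda]$, so the two competing models are contractive on every complex satisfying ***A1***. □

## Appendix D

**Proof of Theorem 3.** For a coherently oriented triangulated polygon, $\mathbf L_2=3\mathbf I-\mathbf A$, where $\mathbf A$ is the adjacency matrix of the dual tree. We first design this tree.

*The tree.* Let $\Gamma$ be the ten-vertex tree formed by a path $u_1,\dots,u_7$ with one extra leaf at each of $u_1,u_3,u_6$. Its root is $u_1$. Our tree has a path as its *spine*, with three kinds of sites:

- a *plain* site has nothing attached;
- a *barrier* site is joined to the root of its own copy of $\Gamma$;
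- a *notch* site is joined to one end of its own two-vertex path.

Given positive integers $R,\ell,h$, a *block* consists of $R$ consecutive copies of the pattern "$\ell$ barrier sites, one plain site, $\ell$ barrier sites". The spine consists of a block, then $2h+1$ notch sites indexed by $-h,\dots,h$, and then a second block. The tree has maximum degree three, is symmetric under the reflection about site $0$, and has

$$N(h)=2R(22\ell+1)+3(2h+1)$$

vertices. We call a vector even or odd according to its parity under the reflection.

*Reduction to the spine.* Let $\mathcal E$ be the set of eigenvalues of $\Gamma$ and of the two-vertex path, so $|\mathcal E|\le12$. For $z\notin\mathcal E$, the equation $\mathbf A\mathbf x=z\mathbf x$ determines $\mathbf x$ on each attachment from its value at the spine site. On the spine, it becomes

$$x_{i-1}+x_{i+1}=v_i(z)x_i,\qquad v_i(z)=z-g_i(z),\tag{10}$$

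with zero values beyond the two ends. Here $g_i(z)$ is the root entry of the resolvent $(z\mathbf I-\mathbf A_{\rm att})^{-1}$ of the attachment, and $g_i=0$ at a plain site. Since (10) is a three-term recurrence, every eigenvalue outside $\mathcal E$ is simple.

For $\Gamma$ at $z=1$, Gaussian elimination from the leaves gives $g=1/(1-\sum_{\rm children}g)$ at each vertex. Leaves have $g=1$, and the values at $u_7,\dots,u_1$ are

$$1,\quad-1,\quad\tfrac12,\quad2,\quad-\tfrac12,\quad\tfrac23,\quad-\tfrac32 .$$

No pivot vanishes, so $1$ is not an eigenvalue of $\Gamma$. Hence (10) also holds at $z=1$ on the blocks, with $v_i(1)=5/2$ at barrier sites and $v_i(1)=1$ at plain sites.

At notch sites, $v_i(z)=z-z/(z^2-1)$, so $|z-1||v_i(z)|\to1/2$ as $z\to1$. There is thus an absolute constant $\delta_0\in(0,1/3)$ such that, at these sites,

$$0<|z-1|\le\delta_0\quad\Longrightarrow\quad z\notin\mathcal E\ \text{ and }\ |v_i(z)|\ge1+\frac1{3|z-1|}.\tag{11}$$

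Fix an integer $\ell_0\ge168$ with $2^{2-\ell_0}\le\delta_0$. Assume $\ell\ge\ell_0$, and set $\delta=2^{2-\ell}$.

*Step 1: the number $1$ is not an eigenvalue of $\mathbf A$.* Suppose $\mathbf A\mathbf x=\mathbf x$. Let $y,y'$ be the values on the path attached to a notch site $i$, with $y'$ at the leaf. The equations $y=y'$ and $x_i+y'=y$ force $x_i=0$.

On each block, $\mathbf x$ therefore solves (10) with zero boundary values. The determinant of this tridiagonal system is a sum over the matchings of the block's spine, in which each matching contributes $\pm\prod_{i\text{ unmatched}}v_i(1)$. The empty matching contributes $(5/2)^{2\ell R}$. Every other matching covers a barrier site, because no two plain sites are adjacent, and so it contributes a lower power of $5/2$ up to sign. Hence $2^{2\ell R}$ times the determinant is odd, and in particular nonzero.

It follows that $\mathbf x$ vanishes on the spine and on all copies of $\Gamma$. The equation at each notch site then gives $y=0$, so $\mathbf x=\mathbf 0$.

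*Step 2: there are $R$ simple eigenvalues near $1$ with odd eigenvectors.* On odd vectors, $\mathbf A$ acts as the adjacency matrix $\mathbf A'$ of the part of the tree to the left of site $0$.

For each plain site $p$ of that part, define a vector equal to $2^{-|i-p|}$ at the spine sites with $|i-p|<\ell$. Extend it to their attachments by the eigenvalue equation at $z=1$, and by zero elsewhere. Its norm is at least one. Since $\frac12+\frac12=1$ and $2+\frac12=\frac52$, its image under $\mathbf A'-\mathbf I$ vanishes except at the four sites with $|i-p|\in\{\ell-1,\ell\}$. This image has squared norm $10\cdot4^{-\ell}\le\delta^2$.

The $R$ vectors have disjoint supports, and so do their images. By the min-max principle for $(\mathbf A'-\mathbf I)^2$, the matrix $\mathbf A'$ has at least $R$ eigenvalues within $\delta$ of $1$, counted with multiplicity. By Step 1 and (11), they lie outside $\mathcal E$ and are simple eigenvalues of $\mathbf A$. Denote $R$ of them by $z_1,\dots,z_R$.

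*Step 3: each $z_j$ has a very close neighbor.* Let $\mathbf x$ be a unit odd eigenvector for $z_j$, so that $x_0=0$. By (10), (11), and induction,

$$|x_{i+1}|\ge(|v_i(z_j)|-1)|x_i|\ge\frac{|x_i|}{3\delta}\qquad(1\le i\le h).$$

Hence $|x_1|\le(3\delta)^h\le2^{-\ell h/2}$.

Reversing the sign of $\mathbf x$ on the left part gives an even unit vector. Its image under $\mathbf A-z_j\mathbf I$ is supported at site $0$, where it equals $2x_1$. So $\mathbf A$ has an eigenvalue $z_j'$ with an even eigenvector such that

$$|z_j-z_j'|\le2^{1-\ell h/2}.\tag{12}$$

The eigenvalues $z_1,\dots,z_R$ are simple and have odd eigenvectors, so $z_j'$ is not one of them.

*Step 4: choosing the parameters.* Let $D(h)$ be the number of distinct eigenvalues of $\mathbf A$. The diameter bound gives $D(h)\ge2h+1$. Also,

$$D(h)=N(h)-\sum_{z\in\mathcal E}\max\{\operatorname{mult}(z)-1,\,0\}.$$

Deleting the central notch site and its attachment (3 vertices) for parameter $h$ leaves the same forest as deleting the three central ones (9 vertices) for parameter $h+1$. By interlacing, each multiplicity changes by at most $12$ between $h$ and $h+1$. Thus $D(h+1)-D(h)\le6+12\cdot12=150$.

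Now set

$$c=\frac1{15100\,\ell_0},\qquad R=M-n+150,\qquad\ell=\Big\lfloor\frac n{100R}\Big\rfloor .$$

We have $R\le151(M-n)$, so the hypothesis $M-n\le cn$ gives $\ell\ge\ell_0$. Moreover, $2R(22\ell+1)\le0.46n$, and therefore $D(1)\le N(1)<M$.

Let $h$ be the least integer with $D(h)\ge M$. Then

$$M\le D(h)\le M+150=n+R.\tag{13}$$

From $N(h)>n$ we get $h\ge n/12$. From $D(h-1)<M$ we get $2h\le M$, and so $N(h)\le4M$.

*Step 5: the two complexes.* Realize the spine as a strip of triangles $\{p_i,p_{i+1},p_{i+2}\}$. Glue the attachment of site $i$ to the edge $\{p_i,p_{i+2}\}$, as follows.

Each attachment is a strip $o_1,o_2,\dots$ of two or seven triangles, whose base edge $\{o_1,o_2\}$ is the gluing edge and whose other vertices are new. For $\Gamma$, glue three further triangles, each with a new vertex, to the edges $\{o_1,o_3\}$, $\{o_3,o_5\}$, and $\{o_6,o_8\}$.

An attachment raises the degree of each base vertex by at most $2$, and its new vertices have degree at most $6$. Each $p_i$ has degree at most $4$ in the strip and lies on at most two base edges. All degrees are thus at most $8$.

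Attach a path of $M$ edges to the first vertex of the strip, and call the result $\mathcal X$. It has at least $M$ gradient frequencies, all at most $16$. It has $D(h)\ge M$ curl frequencies, all in $(0,6)$, because a tree of maximum degree three has spectral radius less than $3$.

Let $\mathcal Y$ be $\mathcal X$ without the triangle at site $0$. The pair satisfies ***A1*** and ***A2***. In the dual forest of $\mathcal Y$, the two-vertex path formerly attached to site $0$ is a connected component. Hence $3-1=2$ is an eigenvalue of $\mathbf L_2(\mathcal Y)$.

*Step 6: the hidden filter.* Let $\chi$ be the minimal polynomial of $\mathbf L_2(\mathcal X)$. Put $\lambda_j=3-z_j$ and

$$q_0(\lambda)=\chi(\lambda)\Big/\prod_{j=1}^R(\lambda-\lambda_j).$$

By (13), $q_0$ has degree at most $n$. By Step 1, $\chi(2)$ is a nonzero integer. Since $|2-\lambda_j|\le1$, it follows that

$$\|q_0(\mathbf L_2(\mathcal Y))\|\ge|q_0(2)|\ge1 .$$

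On $\mathcal X$, the polynomial $q_0$ vanishes at all eigenvalues of $\mathbf L_2$ except the simple eigenvalues $\lambda_1,\dots,\lambda_R$. At $\lambda_j$, one of its linear factors is bounded by (12), and the others are at most $6$ in modulus. Therefore

$$\|q_0(\mathbf L_2(\mathcal X))\|_F^2\le4R\cdot36^n\,2^{-\ell h}\le2^{7n-\ell n/12}\le2^{-\ell n/24}\le2^{-cn^2/(M-n)} .$$

The third inequality uses $\ell\ge168$, and the last uses $\ell\ge n/(200R)$ and $R\le151(M-n)$. Applying Lemma 1 to $q=q_0/\|q_0(\mathbf L_2(\mathcal Y))\|$ gives (5). □
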